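# TEST-TIME MEMORY THAT FORGETS ITS QUERIES: COVERED RETRIEVAL GAME AND MINIMAX GAIN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Attention, Delta-style memories and recursive least squares (RLS) are written by key–value (KV) pairs. A query reads the state and leaves no trace in it. We ask what this convention costs when the queries are covered by earlier keys and the value noise is arbitrary. We measure a memory by its *gain*, the worst ratio of retrieval error to the regularized loss of the target map. A classical filter that records its queries has gain 1. For memories that do not, we show that the minimax gain is $\Theta(\log d\,\log L)$ whenever $d\le L\le\exp(d^{0.99})$. Here $d$ is the key dimension and $L$ bounds the log-determinant of the regularized key covariance. The lower bound allows unlimited state, randomization and nonlinear readouts. RLS has gain $\Theta(\min\{d,\log L\}^2)$, so it is optimal when $L$ is polynomial in $d$ and suboptimal beyond that. The minimax rate is attained by a new multiscale correction to RLS. With no restriction on the stream length, this correction has gain $O(d\log^2d)$, against a lower bound of $\Omega(d)$ and a gain of $\Theta(d^2)$ for RLS.

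## 1 INTRODUCTION

A test-time memory learns from keys and is evaluated on queries. Anonymous (2026) connects the two through a coverage condition: on every prefix, the query covariance is at most a constant times the key covariance. Under this condition, that paper bounds the noiseless retrieval error of RLS by $O(d\log T)$ times the squared norm of the target. It gives a lower bound for directions that no key has visited, but none for covered queries.

Coverage acts as a budget. Keys add to it, direction by direction, and queries spend it. Standard memories record only the additions. This suggests a question: *how much accuracy does a memory lose by not remembering what it was asked?*

One might expect no loss, because a query comes with no label. We show that there is an unbounded loss, even for a memory that stores every KV pair. A query can combine many small estimation errors with matching signs. Each error is then exposed repeatedly, while the covariance of the queries stays small.

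We obtain three results. First, we determine the gain of RLS up to constants. For unit keys, this replaces the factor $d\log T$ by $(\log d+\log\log T)^2$ and permits arbitrary noise. Second, we prove a lower bound for every memory whose state ignores queries. Third, we construct a memory that meets this bound, including in a range where RLS does not. RLS can pay for the same noise at every time scale. Our memory removes from the residual what one scale has paid for, before passing it to the next.

## 2 RELATED WORK

**Test-time regression and query-aware updates.** We use the regression view of sequence layers (Wang et al., 2025), with the retrieval error and coverage condition of Anonymous (2026). Park et al. (2026) and Gupta et al. (2026) let queries enter Delta-style updates and report empirical improvements. The former also proves stability of its recurrence. We are not aware of an earlier minimax analysis of the cost of leaving queries out.

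**Robust filtering.** Our gain is an $H^\infty$ criterion. When queries equal keys, the Delta rule is optimal for it (Hassibi et al., 1996a), and the post-update error of RLS has gain at most four (Hassibi and Kailath, 2001). For general queries, the optimal filter subtracts their covariance from its state (Hassibi et al., 1996b). It therefore depends on the query sequence. We ask for one state trajectory that serves all covered query sequences at once.

**Matrix Hardy inequalities.** The matrix Carleson embedding theorem of Culiuc and Treil (2015) implies a gain of $O(d^2)$ for RLS. Chen (2026) proves a sharp matrix Hardy inequality, which gives $4d^2$. These are the best horizon-free bounds we know for our game. They concern a fixed operator, and we improve on them by changing the estimator. We use Chen's inequality as a tool. Our horizon-free partition, like Chen's treatment of general exponents, removes one dimension at a time using stopping times.

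**Logarithmic losses.** Dyadic chaining is the Rademacher–Menshov argument. The Hilbert matrix is its standard extremal example (Kwapień and Pełczyński, 1970; see also Nazarov et al., 2002). Our hard instance for RLS adapts the systems with widely separated poles used in model reduction (Glover, 1984).

## 3 COVERED ONLINE RETRIEVAL

**The game.** In round $t\le T$, the memory receives $q_t\in\mathbb R^d$ and answers $o_t\in\mathbb R^m$. It then receives $(k_t,v_t)\in\mathbb R^d\times\mathbb R^m$. For $\lambda>0$, put
$$A_t=\lambda I+\sum_{s\le t}k_sk_s^\top,\qquad C_t=\sum_{s\le t}v_sk_s^\top,\qquad L_T=\log\det(A_T/\lambda).$$
For a given $c>0$, the stream is *covered* if
$$\sum_{s\le t}q_sq_s^\top\preceq cA_{t-1}\qquad\text{for all }t\le T.\tag{1}$$
Proposition 2 of Anonymous (2026) assumes $\|q_t\|\le1$, $c\lambda\ge1$, and $\sum_{s\le t}q_sq_s^\top\preceq c\sum_{s\le t}k_sk_s^\top$ for all $t$. These assumptions imply Eq. 1. Our lower bounds also hold under them, with $\|k_t\|\le1$, at the loss of a factor two (Appendix D.3).

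For a target $U\in\mathbb R^{m\times d}$, define
$$\mathcal E_T(U)=\sum_t\|o_t-Uq_t\|^2,\qquad N_T(U)=\lambda\|U\|_{\rm F}^2+\sum_t\|Uk_t-v_t\|^2 .$$
The *gain* of a memory at $(d,L)$ is the least $\Gamma$ such that
$$\mathbb E\,\mathcal E_T(U)\le\Gamma\,c\,N_T(U)\tag{2}$$
for every $T$, every $U$, and every covered stream with $L_T\le L$. The expectation is over the memory's randomness. We assume $d\ge2$ and $L\ge32$. The symbols $\lesssim$ and $\asymp$ hide universal constants.

**Query-blind memories.** A memory is *query-blind* if $o_t$ is a function of the earlier KV pairs, the current query and a random seed. Examples are Delta, softmax attention over the full history, and RLS, which answers $C_{t-1}A_{t-1}^{-1}q_t$. Let $\Gamma^*(d,L)$ be the infimum of the gains of query-blind memories.

## 4 HOW WELL DO KNOWN UPDATES ANSWER COVERED QUERIES?

### 4.1 WRITING THE QUERIES GIVES GAIN ONE

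The following benchmark is a special case of the filter of Hassibi et al. (1996b).

**Proposition 1** (Classical). *Run ridge regression with each answered query $(q_s,o_s)$ included as an observation of weight $-1/c$. This memory has gain 1, and no memory has smaller gain.* A proof is in Appendix C.1.

Coverage does not protect every update. Take $U=e_2^\top$, noiseless values, $c=\lambda=1$, and Delta with constant step $\eta$, started at zero. Present the key $e_1$ for $n$ rounds and then $(e_1+e_2)/\sqrt2$ once, all with zero queries. Then present key $e_2$ and query $e_1$ for $n$ rounds. The stream is covered and $N_T=1$. However, the first weight stays at $\eta/2$ during the last phase, so $\mathcal E_T=n\eta^2/4$.

### 4.2 THE GAIN OF EXACT RIDGE MEMORY

**THEOREM 1** (Ridge gain). *On every covered stream and for every $U$, RLS satisfies*
$$\mathcal E_T(U)\le c\,\min\{2d,\ 4+\log_2(1+L_T)\}^2\,N_T(U).\tag{3}$$
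*Moreover, its gain is $\asymp\min\{d,\log L\}^2$.* The full proof is in Appendices C.2 and C.3.

**Why it holds.** Up to a terminal term, the current RLS error is the sum of its future updates. We split this sum dyadically, using the log-determinant as a clock. Coverage bounds each scale by $\sqrt{cN_T}$ in norm, and there are about $\log L_T$ scales. The term $2d$ comes from Chen (2026).

For $\|k_t\|\le1$ and $\lambda=1$, we have $L_T\le d\log(1+T/d)$. The factor in Eq. 3 is then $O((\log d+\log\log T)^2)$.

## 5 WHAT IS THE BEST QUERY-BLIND MEMORY?

### 5.1 EVERY QUERY-BLIND MEMORY PAYS

**THEOREM 2** (Cost of forgetting queries). *If the integers $B\ge2$ and $n\ge1$ satisfy $Bn\le d$ and $B^{5n}\le L$, then $\Gamma^*(d,L)\ge n(\log B)^2/1800$. Consequently,*
$$\Gamma^*(d,L)\gtrsim\log L\cdot\log\Big(1+\frac{\min\{d,L\}}{\log L}\Big).\tag{4}$$
*This holds even when the keys are multiples of coordinate vectors and are known in advance.* The full proof is in Appendix D.

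**Interpretation.** The target contains hidden signs, which the values reveal on $n$ time scales. Each query is aligned with the signs that are still hidden, up to one random overall sign. A single query therefore does not tell the memory which way to correct its answer. A memory with access to earlier queries could coordinate its answers across rounds. Storing more KV information does not provide this ability.

### 5.2 A RULE THAT IMPROVES ON RIDGE MEMORY

Our memory has the form
$$o_t=(C_{t-1}+\Theta_t)A_{t-1}^{-1}q_t.\tag{5}$$
The correction $\Theta_t$ is linear in the earlier values, with coefficients determined by the earlier keys.

**THEOREM 3** (Corrected ridge memory). *For every $(d,L)$, a deterministic memory of the form in Eq. 5 has gain*
$$O(\log L\cdot\log\min\{d,L\}).$$
*Another memory of this form, which needs neither $T$ nor $L$, has gain $O(d\log^2d)$ on all covered streams.* The construction and the full proof are in Appendix E.

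**Why it holds.** We group the time scales into $M\asymp\log L/\log d$ bands, each containing $O(\log d)$ dyadic scales. A band predicts the RLS residual from its recent history and passes the unexplained part to the next band. If this lowers the residual energy by $\Delta$, the band contributes $O(\sqrt\Delta\log d)$ to the norm of the retrieval error. The decreases sum to $O(N_T)$, so the gain is $O(M\log^2d)$. For RLS, every band can receive the full energy, which gives $M^2\log^2d$. For the horizon-free bound, we replace the log-determinant clock by one that counts active directions and needs only $d$ bands.

**Corollary 1** (Minimax gain). *Fix $\beta<1$. If $\log L\le d^\beta$, then*
$$\Gamma^*(d,L)=\Theta_\beta(\log L\cdot\log\min\{d,L\}).$$
*If $\log L\ge d$, then $d\lesssim\Gamma^*(d,L)\lesssim d\log^2d$, while RLS has gain $\asymp d^2$.*

This follows by substituting the two ranges into Theorems 1–3.

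## 6 DISCUSSION AND LIMITATIONS

The two separations appear at different stream lengths. With unit-bounded keys and $\lambda=1$, the $\Omega(\log^2d)$ cost of forgetting queries already appears at $T=O(d^3)$. RLS attains this rate up to $T=\exp(d^{O(1)})$. Improving on RLS requires $L$ to be superpolynomial in $d$, which calls for growing key norms or extremely long streams. Theorem 3 identifies the optimal rate, and we do not propose it as a practical layer. We report no experiments.

When $\log L\ge d^{1-o(1)}$, our bounds differ by a factor of at most $O(\log^2d)$. We have not closed this gap. The gain measures arbitrary noise through its energy, and bounds that exploit independent mean-zero noise can be much smaller. Finally, the keys of a trained network may carry information about earlier queries. Our lower bound uses streams in which they do not.

## 7 CONCLUSION

Under key coverage, a memory that records its queries retrieves with constant gain, and a memory that discards them cannot. We determined the cost up to constants for $\log L\le d^\beta$, and up to logarithms of $d$ everywhere. Exact ridge memory attains this cost when $L$ is polynomial in $d$. On unrestricted streams, a multiscale correction lowers its gain from quadratic to nearly linear in the dimension.

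## REFERENCES

Anonymous (2026). Test-time memory from the online learning perspective: Associative prediction game and regret optimality. Under review at ICLR 2027.

Chen, J. (2026). Hardy's inequalities with matrix weights. *arXiv:2612.22148*.

Culiuc, A. and Treil, S. (2015). The Carleson embedding theorem with matrix weights. *arXiv:1508.01716*.

Glover, K. (1984). All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds. *International Journal of Control*, 39.

Gupta, D., Das, A., and Gupta, D. (2026). The query knows what to forget: A second erase direction for linear attention. *arXiv:2608.13668*.

Hassibi, B. and Kailath, T. (2001). $H^\infty$ bounds for least-squares estimators. *IEEE Transactions on Automatic Control*, 46.

Hassibi, B., Sayed, A. H., and Kailath, T. (1996a). $H^\infty$ optimality of the LMS algorithm. *IEEE Transactions on Signal Processing*, 44.

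Hassibi, B., Sayed, A. H., and Kailath, T. (1996b). Linear estimation in Krein spaces, Part II: Applications. *IEEE Transactions on Automatic Control*, 41.

Horn, A. (1950). On the singular values of a product of completely continuous operators. *Proceedings of the National Academy of Sciences*, 36.

Kwapień, S. and Pełczyński, A. (1970). The main triangle projection in matrix spaces and its applications. *Studia Mathematica*, 34.

Nazarov, F., Pisier, G., Treil, S., and Volberg, A. (2002). Sharp estimates in vector Carleson imbedding theorem and for vector paraproducts. *Journal für die reine und angewandte Mathematik*, 542.

Park, S., Kim, S., and Park, N. (2026). Q-Delta: Beyond key-value associative state evolution. *arXiv:2606.08804*.

Wang, K. A., Shi, J., and Fox, E. B. (2025). Test-time regression: A unifying framework for designing sequence models with associative memory. *arXiv:2501.12352*.

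## A CLASSIFICATION OF RETRIEVAL GAINS

| Memory | $d\le L\le\exp(d^\beta)$, $\beta<1$ | Unrestricted streams |
|---|---|---|
| Ridge with query writes | $1$ | $1$ |
| Best query-blind memory | $\Theta_\beta(\log d\log L)$ | $\Omega(d)$ and $O(d\log^2d)$ |
| Exact RLS | $\Theta(\log^2L)$ | $\Theta(d^2)$ |

## B SHARED TOOLS

Rescaling allows us to take $c=\lambda=1$. We also take $m=1$ and write $U=u^\top$. The upper bounds then extend row by row, and the lower bounds extend by adding zero rows. Write $|x|_S^2=x^\top Sx$.

### B.1 INNOVATION COORDINATES

Let $w_t=A_t^{-1}C_t^\top$ and $h_t=k_t^\top A_{t-1}^{-1}k_t$. Define
$$g_t=\frac{A_{t-1}^{-1}k_t}{\sqrt{1+h_t}},\qquad\varepsilon_t=\frac{v_t-k_t^\top w_{t-1}}{\sqrt{1+h_t}}.$$
Sherman–Morrison and completion of the square give the standard identities
$$A_{t-1}^{-1}-A_t^{-1}=g_tg_t^\top,\qquad w_t-w_{t-1}=g_t\varepsilon_t,\qquad N_T(u)=\sum_t\varepsilon_t^2+|u-w_T|_{A_T}^2.\tag{B.1}$$

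Conversely, any sequence $(g_t,\varepsilon_t)$ that keeps $A_t^{-1}$ positive definite comes from a KV stream. Take $k_t=A_{t-1}g_t/(1-|g_t|_{A_{t-1}}^2)^{1/2}$ and $v_t=k_t^\top w_{t-1}+\sqrt{1+h_t}\,\varepsilon_t$. A linear change of coordinates permits any $A_0\succ0$.

It will be useful to cut inside a round. Set $g(s)=g_t$ and $\varepsilon(s)=\varepsilon_t$ for $s\in[t-1,t)$, and put
$$P(s)=A_0^{-1}-\int_0^sgg^\top,\qquad A(s)=P(s)^{-1},\qquad\Lambda(a,b)=\log\frac{\det A(b)}{\det A(a)}.$$
Then $A(t)=A_t$ at integer times. Query $q_t$ is asked at time $t-1$. For $x:[0,T)\to\mathbb R^d$, define the seminorm
$$\|x\|_q^2=\sum_t(q_t^\top x(t-1))^2.$$
For a scalar signal $r$, let $\|r\|$ be its $L^2$ norm. For a partition $\Pi$ of $[0,T)$ into intervals $[a,b)$, define
$$(\mathcal T_\Pi r)(s)=\int_s^bgr\qquad\text{for }s\in[a,b)\in\Pi.$$
Write $\mathcal T$ for the case $\Pi=\{[0,T)\}$. The RLS error at time $s$ is
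$$(u-w_T)+(\mathcal T\varepsilon)(s).\tag{B.2}$$
By Eqs. 1 and B.1, both $\|u-w_T\|_q$ and $\|\varepsilon\|$ are at most $\sqrt{N_T}$.

### B.2 BASIC ESTIMATES

**Lemma 1.**

(a) *If $x$ equals a constant $x_I$ on each of some disjoint intervals $I=[a,b)$ and vanishes elsewhere, then $\|x\|_q^2\le\sum_I|x_I|_{A(b)}^2$.*

(b) *Let $S\succ0$. If $G_i\succeq0$ and $\sum G_i\preceq S$, then $|\sum G_ix_i|_{S^{-1}}^2\le\sum|x_i|_{G_i}^2$. If $\int_Igg^\top\preceq\delta S$, then $|\int_Igr|_{S^{-1}}^2\le\delta\int_Ir^2$.*

(c) *If $\Lambda(a,b)\le1$ for all $[a,b)\in\Pi$, then $\|\mathcal T_\Pi r\|_q^2\le2\|r\|^2$.*

*Proof.* For (a), the queries asked before time $b$ have covariance at most $A(b)$. For (b), pair the vector with any $y$ satisfying $|y|_S=1$ and apply Cauchy–Schwarz.

For (c), put $G=P(a)-P(b)$. A query $q$ asked in $[a,b)$ contributes at most $|q|_G^2\int_a^br^2$. The sum of $|q|_G^2$ over these queries is at most $\operatorname{tr}(P(a)A(b)-I)$. The eigenvalues of $P(a)A(b)$ are at least one and have product at most $e$. Hence this trace is at most $e-1$. □

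**Lemma 2** (Chen, 2026). *Let $Q_i,G_i\succeq0$ be $d\times d$ matrices, for $1\le i\le n$. Suppose that, for every $j$, all eigenvalues of $(\sum_{i\le j}Q_i)(\sum_{i\ge j}G_i)$ are at most $\sigma$. Then, for all vectors $z_i$,*
$$\sum_j\Big|\sum_{i\ge j}G_i^{1/2}z_i\Big|_{Q_j}^2\le4d^2\sigma\sum_i|z_i|^2.$$

Proposition 5.2 of that paper concerns the operator $f\mapsto V(t)\int_a^tF(s)f(s)\,ds$ on a finite interval, for bounded positive semidefinite weights $V,F$. It bounds the $L^2$ norm by $2d$ times the supremum, over cuts, of the norm from inputs before the cut to outputs after it. Lemma 2 is the case in which consecutive unit intervals carry $F=G_n^{1/2}$, $V=Q_n^{1/2},\dots,F=G_1^{1/2}$, $V=Q_1^{1/2}$, with the other weight zero on each interval.

## C KNOWN UPDATES: PROOFS

### C.1 PROOF OF PROPOSITION 1

Let $\Psi_t(u)=N_t(u)-\sum_{s\le t}(o_s-q_s^\top u)^2$, so that $\Psi_0\ge0$. Suppose $\Psi_{t-1}\ge0$ everywhere. This quadratic then has a minimizer $w$, and the memory answers $o_t=q_t^\top w$. Its quadratic part is $A_{t-1}-\sum_{s<t}q_sq_s^\top\succeq q_tq_t^\top$. Therefore $\Psi_{t-1}(u)\ge(o_t-q_t^\top u)^2$, which gives $\Psi_t\ge0$. At $t=T$, this is Eq. 2 with $\Gamma=1$.

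For the converse, use one round with a zero KV pair and $q_1=e_1$, and average over $u=\pm e_1$. □

### C.2 THE UPPER BOUND IN THEOREM 1

Let $n\ge0$ be the least integer with $2^n>L_T$. For $0\le j\le n$, let $\Pi_j$ group times by the value of $\lfloor\Lambda(0,s)/2^{n-j}\rfloor$. Each interval of $\Pi_{j-1}$ has a left child $[a,a')$ and a possibly empty right child $[a',b)$.

The function $\mathcal T_{\Pi_{j-1}}\varepsilon-\mathcal T_{\Pi_j}\varepsilon$ equals $\int_{a'}^bg\varepsilon$ on the left child and zero on the right child. Lemma 1(a,b), with $S=P(a')$, bounds its seminorm by $\|\varepsilon\|$. Lemma 1(c) applies to $\Pi_n$. Eq. B.2 now gives $\sqrt{\mathcal E_T}\le(n+\sqrt2+1)\sqrt{N_T}$, and $n\le1+\log_2(1+L_T)$.

For the bound $4d^2$, apply Lemma 2 with $Q_t=q_tq_t^\top$ and $G_t=g_tg_t^\top$ for $t\le T$, and with $Q_{T+1}=0$, $G_{T+1}=A_T^{-1}$. Coverage gives $\sigma=1$. By Eq. B.1, the vectors $g_t\varepsilon_t$ and $u-w_T$ can be written as $G_i^{1/2}z_i$ with $\sum|z_i|^2\le N_T$. □

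### C.3 THE LOWER BOUND IN THEOREM 1

Use $n=\min\{d,\lfloor\log_4(L/2)\rfloor\}$ coordinates and $T=2\cdot4^n$ rounds. For $a_j=4^{-j}$, $1\le j\le n$, set
$$g_{t,j}=\sqrt{a_j}\,e^{-a_jt},\qquad q_{t,j}=\tfrac16\sqrt{a_j}\,e^{a_jt},\qquad\varepsilon_t=1,\qquad u=w_T.$$
Take $A_{t-1}^{-1}=\sum_{s=t}^\infty g_sg_s^\top=E_tKE_t$, where
$$E_t=\operatorname{diag}(e^{-a_jt}),\qquad K_{ij}=\frac{\sqrt{a_ia_j}}{1-e^{-a_i-a_j}}\le2\cdot2^{-|i-j|}.$$
Distinct exponentials are linearly independent, so $K\succ0$. Row sums give $K\preceq6I$. Hence
$$\sum_{s\le t}q_sq_s^\top\preceq\tfrac1{36}E_t^{-1}KE_t^{-1}\preceq\tfrac16E_t^{-2}\preceq A_{t-1}.$$
Also $N_T=T$ and $L_T=2T\sum a_j\le\frac43 4^n\le L-n\log2$. For $t\le T/2$,
$$q_t^\top(u-w_{t-1})=\frac16\sum_ja_j\sum_{s=t}^Te^{-a_j(s-t)}\ge\frac{(1-e^{-1})n}{6}.$$
Thus $\mathcal E_T\gtrsim n^2N_T$. □

## D THE LOWER BOUND FOR QUERY-BLIND MEMORIES

### D.1 THE CONSTRUCTION

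Use coordinates $(j,i)$ with $1\le j\le n$ and $0\le i<B$. Index the queries by $x\in\{0,\dots,B^n-1\}$, and write
$$\nu_j(x)=\lfloor x/B^j\rfloor,\qquad x_j=\lfloor x/B^{j-1}\rfloor\bmod B,\qquad\rho=1/(3B^n).$$
Draw independent uniform signs $\zeta_x$ and $\sigma_{j,i,\nu}$, for $0\le\nu<B^{n-j}$. The target is
$$u_{j,i}=B^{(j-1)/2}\sum_\nu\sigma_{j,i,\nu}\rho^\nu.$$

**KV pairs.** The sign $\sigma_{j,i,\nu}$ is revealed just after the last query with $\nu_j(x)=\nu$ and $x_j=i$. It is revealed in a round with zero query and innovation
$$g=\sqrt{1-\rho^2}\,\rho^\nu e_{j,i},\qquad\varepsilon=B^{(j-1)/2}\sigma_{j,i,\nu}/\sqrt{1-\rho^2}.$$
The matrix $A^{-1}$ stays diagonal. After $\nu$ reveals in a coordinate, its entry there is $\rho^{2\nu}$. The keys are deterministic multiples of coordinate vectors, and the values depend only on revealed signs. At the end $w_T=u$. There are at most $2B^n$ reveals, so
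$$N_T=\frac{nB^n}{1-\rho^2}\le\frac98nB^n,\qquad L_T\le4B^n\log(3B^n)\le B^{5n}-Bn\log2.\tag{D.1}$$

**Queries.** Let $f_{j,i}(x)=B^{-(j-1)/2}/(i-x_j+1)$ if $i\ge x_j$, and zero otherwise. Query $x$ is asked in a round with a zero KV pair and has entries
$$q(x)_{j,i}=\tfrac1{10}\,\zeta_x\,\sigma_{j,i,\nu_j(x)}\,\rho^{-\nu_j(x)}f_{j,i}(x).$$

**Coverage.** Fix $x$, and let $A$ be the covariance when it is asked. Coordinate $(j,i)$ has had $\nu_j(x)+\mathbf 1\{i<x_j\}$ reveals. We must show that $X=10A^{-1/2}[q(0),\dots,q(x)]$ has operator norm at most 10. Its entries are
$$X_{(j,i),y}=\pm\rho^{\nu_j(x)+\mathbf 1\{i<x_j\}-\nu_j(y)}f_{j,i}(y).$$
The entries with a positive exponent have total Frobenius norm at most $\rho\sqrt{Bn\cdot B^n}\le1/3$.

The other entries have $i\ge x_j$ and $\nu_j(y)=\nu_j(x)$. Their signs factor into a row sign and a column sign, so we may drop them. For coefficients $z=(z_{j,i})$, define, on $0\le y\le x$,
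$$\psi_j(y)=\mathbf 1\{\nu_j(y)=\nu_j(x)\}\sum_{i\ge x_j}z_{j,i}f_{j,i}(y).$$
On the support of $\psi_j$ we have $y_j\le x_j$, and each value of $y_j$ occurs at most $B^{j-1}$ times. The denominator of $f_{j,i}(y)$ is $(i-x_j)+(x_j-y_j)+1$. The Hilbert matrix $(1/(a+b+1))_{a,b\ge0}$ has norm $\pi$. Therefore
$$\|\psi_j\|_2\le\pi|z_j|,\qquad\|\psi_j\|_\infty\le\pi B^{-(j-1)/2}|z_j|,\qquad\|\psi_j\|_1\le\pi B^{j/2}|z_j|.$$
For $j>j'$, the last two bounds give $|\langle\psi_j,\psi_{j'}\rangle|\le\pi^22^{-(j-j'-1)/2}|z_j||z_{j'}|$. Hence
$$\Big\|\sum_j\psi_j\Big\|_2^2\le\pi^2\Big(1+\frac2{1-2^{-1/2}}\Big)|z|^2\le81|z|^2.$$
Thus $\|X\|_{\rm op}\le9+1/3$, and every realization is covered.

### D.2 PROOF OF THEOREM 2

Let $w$ be the RLS state at query $x$, and put $Y_x=q(x)^\top(u-w)$. Every sign $\sigma$ that appears in $q(x)$ is still hidden. Flipping $\zeta_x$ and all hidden signs therefore preserves $q(x)$ and the KV history, and it negates $Y_x$. Given everything a query-blind memory sees, $Y_x$ is symmetric. The expected squared error of the answer is thus at least $\mathbb EY_x^2$.

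Since $\sum_{k\ge1}\rho^k\le1/2$,
$$|Y_x|\ge\frac1{20}\sum_{j=1}^n\sum_{k=1}^{B-x_j}\frac1k.$$
Averaged over $x$, each inner sum is at least $\log(B!)/B\ge\frac12\log B$. Jensen's inequality gives $\mathbb E\,\mathcal E_T\ge B^nn^2(\log B)^2/1600$. By Eq. D.1, some realization forces a gain of at least $n(\log B)^2/1800$.

To obtain Eq. 4, put $a=\frac15\log_2L\ge1$ and $y=\min\{d,L\}/a$.

- If $y<2$, take $B=2$ and $n=\lfloor\min\{a,d/2\}\rfloor$. Then $n\ge ay/4\ge a\log(1+y)/4$.
- If $y\ge2$, take $B=\lfloor\min\{y,2^a\}\rfloor$ and $n=\lfloor a/\log_2B\rfloor$. Since $y\le2^{5a}$, we have $\log B\gtrsim\log(1+y)$. Hence $n\log^2B\gtrsim a\log(1+y)$.

Both choices satisfy $Bn\le d$ and $B^{5n}\le L$. □

### D.3 BOUNDED FEATURES AND UNREGULARIZED COVERAGE

Take the instance of Appendix C.3 or D.1, with $d'$ active coordinates. Change coordinates so that $A_0=2I$ on them. Now use $\lambda=1$ and prepend the pairs $(e_i,0)$ for $i\le d'$, with zero queries. This preserves the later ridge states and $N_T$. It adds $d'\log2$ to $L_T$, which both constructions allow. On the active coordinates, $A_t\preceq2\sum_{s\le t}k_sk_s^\top$ after this prefix. The unregularized coverage condition therefore holds with $c=2$.

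For large $R$, replace each pair by $R$ copies of $(k,v)/\sqrt R$. Replace each query by $R$ copies of $q/\sqrt R$, asked in rounds with zero pairs. All keys and queries now have norm at most one, and the RLS error is unchanged. For a general query-blind memory with answers $o_1,\dots,o_R$ to the copies, the answer $\sum o_i/\sqrt R$ to the original query is query-blind and has no larger squared error. Both lower bounds therefore transfer. In Appendix D.1 with $n=1$ and $B=d$, it suffices to take $R=O(d^2)$, which gives $T=O(d^3)$.

## E THE CORRECTED MEMORY

### E.1 ONE STAGE

Let $D$ be a power of two and $H=1+2\log_2D$. Let $\Pi$ be a partition of $[0,T)$. Suppose each of its intervals is divided into $D$ consecutive children, which together form $\Pi'$. Empty intervals are allowed and are placed at the right end of their parent. A *stage* maps a scalar signal $r$ to a vector signal $\theta$ and a residual $r'=r-g^\top\theta$. It acts separately on each $[a,b)\in\Pi$, as follows.

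**Cells.** In a child starting at $a'$, the clock $\operatorname{tr}[A(a')(P(a')-P(s))]$ is continuous, nondecreasing in $s$, and lies in $[0,d)$. Divide the child into $D$ *cells* according to the integer part of $D/d$ times this clock. Number all cells of $[a,b)$ as $[s_{i-1},s_i)$, for $1\le i\le D^2$. Let $a_i$ be the start of the child containing cell $i$, and put
$$P_i=P(s_i),\qquad G_i=P_{i-1}-P_i,\qquad S_i=P_i+P(a_i).$$
The clock gives $G_i\preceq(d/D)P(a_i)$. Hence
$$P_i\preceq S_i,\qquad G_i\preceq(d/D)S_i,\qquad G_i\preceq S_{i-1}-S_i\quad(i\ge2).\tag{E.1}$$

**Update.** The dyadic blocks of $\{1,\dots,D^2\}$ have depths $0,\dots,H-1$. Let $J_j(i)$ be the block of depth $j$ containing $i$. Processing the cells in order, define
$$\alpha_i^j=\sum_{i'\in J_j(i),\ i'<i}z_{i'},\qquad\theta_i=\frac1H\sum_{j=0}^{H-1}\alpha_i^j,\qquad z_i=S_i^{-1}\int_{s_{i-1}}^{s_i}g\,(r-g^\top\theta_i).\tag{E.2}$$
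Set $\theta=\theta_i$ on cell $i$. This value uses only completed cells.

**Lemma 3** (The decrease in energy controls the error). *There is a number $\Delta\ge0$, independent of the queries, such that*
$$(1-d/D)\|r'\|^2+\Delta\le\|r\|^2,\tag{E.3}$$
$$\|\mathcal T_\Pi r-P\theta-\mathcal T_{\Pi'}r'\|_q\le5H\sqrt\Delta,\tag{E.4}$$
$$\sum_{[a,b)\in\Pi}\Big|\int_a^bgr\Big|_{A(a)}^2\le9H^2\Delta.\tag{E.5}$$

*Proof.* After squaring Eq. E.4, all three statements add over the intervals of $\Pi$. We may therefore work on one interval $[a,b)$. For a block $J=\{f,\dots,l\}$ of depth $j$, put
$$\bar z_J=\sum_{i\in J}z_i,\qquad F_J=|\bar z_J|_{S_l}^2+\sum_{i=f+1}^l|\alpha_i^j|_{S_{i-1}-S_i}^2.$$
Let $\phi_j^2$ be the sum of $F_J$ over blocks of depth $j$. Define
$$\Delta=\frac1H\sum_j\phi_j^2,\qquad\Phi=\sum_j\phi_j\le H\sqrt\Delta.$$

*Step 1: energy.* We have $2(\alpha_i^j)^\top S_iz_i=|\alpha_i^j+z_i|_{S_i}^2-|\alpha_i^j|_{S_i}^2-|z_i|_{S_i}^2$. Since $\alpha_f^j=0$, the sum over $i\in J$ equals $F_J-\sum_{i\in J}|z_i|_{S_i}^2$. Also, $S_iz_i$ is the integral of $gr'$ over cell $i$. Summing over all blocks and dividing by $H$ gives
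$$2\int r'g^\top\theta=\Delta-\sum_i|z_i|_{S_i}^2.$$
By Eq. E.1 and Lemma 1(b), the last sum is at most $(d/D)\|r'\|^2$. Expanding $\|r\|^2=\|r'+g^\top\theta\|^2$ proves Eq. E.3.

*Step 2: block sums.* Write $A_J=A(s_{f-1})$ for the covariance at the start of $J$. Summation by parts gives
$$\sum_{i\in J}P_iz_i=P_l\bar z_J+\sum_{i=f+1}^lG_i\alpha_i^j,\qquad\sum_{i\in J}S_iz_i=S_l\bar z_J+\sum_{i=f+1}^l(S_{i-1}-S_i)\alpha_i^j.$$
The matrix coefficients on the right sum to $P_f$ and $S_f$, respectively. We have $P_f\preceq A_J^{-1}$. If $J$ is a union of children, then also $S_f\preceq2A_J^{-1}$. Lemma 1(b) and Eq. E.1 give
$$\Big|\sum_{i\in J}P_iz_i\Big|_{A_J}^2\le F_J,\qquad\Big|\sum_{i\in J}S_iz_i\Big|_{A_J}^2\le2F_J,\tag{E.6}$$
where the second bound is for unions of children. For a block $J'$ of depth at most $j$, the same lemma gives
$$\Big|\sum_{i\in J'}G_i\alpha_i^j\Big|_{A_{J'}}^2\le\sum_{i\in J'}|\alpha_i^j|_{G_i}^2\le\sum_{J\subseteq J',\ \operatorname{depth}J=j}F_J.\tag{E.7}$$

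*Step 3: chaining.* The cells after cell $i$ are partitioned by the right siblings of the blocks containing $i$, with at most one sibling at each depth. Fix a depth. Consider a function equal to $y_{J'}$ on the left sibling of each right block $J'$ of that depth, and zero elsewhere. By Lemma 1(a), its squared seminorm is at most
$$\sum_{J'}|y_{J'}|_{A_{J'}}^2.\tag{E.8}$$

Let $s$ lie in cell $i$, in a child ending at $b'$. Use $r=r'+g^\top\theta$ and $\int_s^{s_i}gg^\top=P(s)-P_i$. The function in Eq. E.4 becomes
$$\int_{b'}^bgr'+\frac1H\sum_jZ_j,\qquad Z_j=\sum_{i'>i}G_{i'}\alpha_{i'}^j-P_i\alpha_i^j.$$
The integral splits into right siblings that are unions of children. By Eqs. E.6 and E.8, its seminorm is at most $\sqrt2\,\Phi$.

For $Z_j$, let $J=J_j(i)$ end at $l$. Summation by parts from $i$ to $l$ gives
$$Z_j=P_iz_i-P_l\bar z_J+\sum_{i<i'\le l}P_{i'}z_{i'}+\sum_{i'>l}G_{i'}\alpha_{i'}^j.$$
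We bound the seminorms of the four terms in turn.

- The first is constant on cells, and $|P_iz_i|_{P_i^{-1}}^2\le F_{\{i\}}$. Lemma 1(a) bounds it by $\phi_{H-1}$.
- The second is constant on blocks of depth $j$. The same argument bounds it by $\phi_j$.
- The third splits into right siblings of depths $k>j$. Eqs. E.6 and E.8 bound it by $\sum_{k>j}\phi_k$.
- The fourth splits into right siblings of depths $1,\dots,j$. Eqs. E.7 and E.8 bound it by $j\phi_j$.

Thus $\|Z_j\|_q\le2\Phi+H\phi_j$, and the average over $j$ is at most $3\Phi$. Since $(3+\sqrt2)\Phi\le5H\sqrt\Delta$, this proves Eq. E.4.

Finally, $\int_a^bgr=\sum_iS_iz_i+H^{-1}\sum_j\sum_iG_i\alpha_i^j$. Eqs. E.6 and E.7, applied to the root block, bound its $A(a)$-norm by $\sqrt2\phi_0+\Phi/H\le3\Phi$. This proves Eq. E.5. □

### E.2 COMPOSING STAGES

Run $M$ stages in sequence, with $Md/D\le1/2$. Start with $r_0=\varepsilon$. Stage $k$ maps $r_{k-1}$ to $\theta^{(k)}$ and $r_k$, and Lemma 3 supplies $\Delta_k$. Multiply Eq. E.3 by $(1-d/D)^{k-1}$ and sum. Since $(1-d/D)^M\ge1/2$,
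$$\max_k\|r_k\|^2\le2\|\varepsilon\|^2,\qquad\sum_k\Delta_k\le2\|\varepsilon\|^2,\qquad\sum_k\sqrt{\Delta_k}\le\sqrt{2M}\,\|\varepsilon\|.\tag{E.9}$$

Use Eq. 5 with $\Theta_t^\top=\sum_k\theta^{(k)}(t-1)$. In both constructions below, the cuts up to time $s$ are determined by $P$ on $[0,s]$. The memory is therefore causal, query-blind and linear in the values. By Eq. B.2,
$$\sqrt{\mathcal E_T}\le\sqrt{N_T}+\Big\|\mathcal T\varepsilon-P\sum_k\theta^{(k)}\Big\|_q.\tag{E.10}$$

### E.3 THE BOUND IN TERMS OF THE LOG-DETERMINANT

Suppose $d\le L\le e^{d^2}$. Choose a power of two $D\in[4d^3,8d^3)$ and put $M=\lfloor\log L/\log D\rfloor+1$. Then $D^M>L$ and $Md/D\le1/2$.

For $0\le k\le M$, let $\Pi_k$ group times by the value of $\lfloor\Lambda(0,s)/D^{M-k}\rfloor$. Stage $k$ uses the partitions $(\Pi_{k-1},\Pi_k)$. The functions in Eq. E.4 telescope, and Lemma 1(c) applies to $\Pi_M$. By Eq. E.9, the last term in Eq. E.10 is at most
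$$5H\sum_k\sqrt{\Delta_k}+\sqrt2\|r_M\|\le(5H\sqrt{2M}+2)\sqrt{N_T}.$$
The gain is $O(H^2M)=O(\log d\log L)$.

For $L<d$, take $\Theta_t=0$ and use Theorem 1. For $L>e^{d^2}$, use the next construction, since $d\log^2d\le\log d\log L$.

### E.4 THE HORIZON-FREE BOUND

**Counting active directions.** For $a\le b$, let $\mu_1\ge\dots\ge\mu_d\ge0$ be the logarithms of the eigenvalues of $P(a)A(b)$. Define
$$\tau(a,b)=\operatorname{tr}[A(a)(P(a)-P(b))]=\sum_i(1-e^{-\mu_i}),\qquad\Lambda_p(a,b)=\sum_{i\ge p}\mu_i.$$
These functions are continuous. By Courant–Fischer, they do not decrease when the interval is enlarged. Moreover,
$$\Lambda_p(a,b)\ge\Lambda_p(a,s)+\Lambda_p(s,b)\qquad(a\le s\le b).\tag{E.11}$$
To see this, note that the numbers $e^{\mu_i/2}$ are the singular values of $A(b)^{1/2}A(a)^{-1/2}$. The product of the largest $p-1$ singular values is submultiplicative (Horn, 1950), and the product of all of them is multiplicative.

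**The partitions.** Put $\delta=d^{-3}$ and $M=d$. Let $D$ be the least power of two with $D\ge1+4d^4\log d$. Then $H=O(\log d)$ and $Md/D\le1/2$.

We construct successively finer partitions $\Sigma_0,\Pi_1,\Sigma_1,\dots,\Pi_d,\Sigma_d$, such that every interval of $\Sigma_k$ has $\tau\le d-k+\delta$. Start with $\Sigma_0=\{[0,T)\}$. At step $k$, write $p=d-k+1$.

1. Cut each interval of $\Sigma_{k-1}$ from left to right. End a piece when $\tau$, measured from the start of that piece, first reaches $p-\delta$. The last piece may be incomplete. These pieces form $\Pi_k$. There are finitely many, since each complete piece has $\Lambda\ge\tau=p-\delta$.

2. Divide each $[a,b)\in\Pi_k$ into children according to $\lfloor\Lambda_p(a,s)/\delta\rfloor$. These children form $\Sigma_k$.

On an interval of $\Pi_k$ we have $p(1-e^{-\mu_p})\le p-\delta$. Hence $\Lambda_p\le d\log(d/\delta)=4d\log d$, and there are at most $D$ children. By Eq. E.11, each child has $\Lambda_p\le\delta$, and so $\tau\le p-1+\delta$. This continues the induction. In particular, the intervals of $\Sigma_d$ have $\Lambda=\Lambda_1\le\delta$.

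Stage $k$ uses the partitions $(\Pi_k,\Sigma_k)$. It remains to control the passage from $\Sigma_{k-1}$ to $\Pi_k$, where the number of pieces is unbounded.

**Distant pieces interact weakly.** We claim that
$$\|\mathcal T_{\Sigma_{k-1}}r_{k-1}-\mathcal T_{\Pi_k}r_{k-1}\|_q\le3H\sqrt{\Delta_k}+2d\sqrt{2\delta}\,\|r_{k-1}\|.\tag{E.12}$$
Fix an interval of $\Sigma_{k-1}$ with right end $b$ and pieces $I_j=[b_{j-1},b_j)$. Put $y_j=\int_{I_j}gr_{k-1}$, with $y_j=0$ beyond the last piece. On $I_j$, the function in Eq. E.12 equals
$$y_{j+1}+\sum_{i\ge j+2}y_i.$$
Over all intervals of $\Sigma_{k-1}$, Lemma 1(a) and Eq. E.5 bound the seminorm of the first term by $3H\sqrt{\Delta_k}$.

For the second term, let $Q_j$ be the query covariance on $I_j$, and let $G_j=\int_{I_{j+2}}gg^\top$. We only need indices for which $I_{j+2}$ exists. Then $I_{j+1}$ is complete, and coverage gives
$$\operatorname{tr}\Big[\sum_{i\le j}Q_i\sum_{i\ge j}G_i\Big]\le\operatorname{tr}\big[A(b_j)(P(b_{j+1})-P(b))\big]=\tau(b_j,b)-\tau(b_j,b_{j+1})\le2\delta.$$
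The last step uses $\tau(b_j,b)\le p+\delta$ and $\tau(b_j,b_{j+1})=p-\delta$.

Projecting $r_{k-1}$ onto the span of the coordinates of $g$ in $L^2(I_{j+2})$ gives $y_{j+2}=G_j^{1/2}z_j$ with $|z_j|^2\le\int_{I_{j+2}}r_{k-1}^2$. Apply Lemma 2 with $\sigma=2\delta$ and sum over the intervals of $\Sigma_{k-1}$. This proves Eq. E.12.

**Summing the stages.** The functions in Eqs. E.12 and E.4 telescope to
$$\mathcal T\varepsilon-P\sum_k\theta^{(k)}-\mathcal T_{\Sigma_d}r_d.$$
By Eq. E.9 and Lemma 1(c), the last term in Eq. E.10 is therefore at most
$$\big(8H\sqrt{2d}+4d^2\sqrt\delta+2\big)\|\varepsilon\|\lesssim\sqrt d\,\log d\,\sqrt{N_T}.$$
The gain is $O(d\log^2d)$, and the construction uses neither $T$ nor $L$. This completes the proof of Theorem 3. □
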